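# The Price of Near-Orthogonality in MoE Routing: Top-$k$, Sum-of-Squares, and the Coherence Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Su and Liu model Mixture-of-Experts (MoE) routing as sparse subset selection and show that Top-$k$ selection is optimal for orthonormal experts. We determine how much of this guarantee survives at mutual coherence $c/k$. For $c<1$, an efficient router captures a fraction $(1-c)/(1+\min\{c,1-c\})$ of the optimal energy. For $c<1/2$, the reconstruction loss can be approximated within any factor above $(1-c)/((1+c)(1-2c))$, and $\lceil k/(1-2c)\rceil$ experts suffice to match the best $k$. One construction gives matching lower bounds for all three constants. The bounds hold unconditionally against sum-of-squares relaxations of degree $\Omega(\log\log E)$, where $E$ is the number of experts. They hold against all polynomial-time routers under a quantitative hypothesis on the gap clique problem. Under that hypothesis, Top-$k$ has the best possible energy ratio up to $c=1/2$ and is suboptimal for $1/2<c<1$.

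## 1. Introduction

An MoE layer combines the outputs of $k$ experts chosen from $E$. Su and Liu (2026) study this choice through Sparse Subset Selection (SSS), in which the selected outputs should reconstruct a target vector. SSS is NP-hard in general, but ranking experts by correlation solves it when they are orthonormal. The same ranking recovers exactly sparse targets with equal coefficient magnitudes when the mutual coherence satisfies $\mu<1/(2k-1)$, a condition they call the *coherence barrier*.

Regularized experts are only approximately orthogonal, and targets are rarely exactly sparse. The classical guarantees in this regime leave the constants open. Greedy pursuit approximates the squared loss within $1+6k$ when $\mu\le1/(3k)$ (Tropp, 2004), and within $9$ using $2k$ terms when $\mu\le1/(20k)$ (Livshitz, 2010). Das and Kempe (2011) bound the energy captured by correlation ranking in terms of sparse eigenvalues.

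The known lower bounds concern other regimes. Çivril (2017) proves NP-hardness of approximation at constant coherence and Unique-Games hardness at coherence $k^{-1+\epsilon}$. Lin, Mirrokni and Woodruff (2026) show, under a Small-Set Expansion hypothesis, that the support size must grow almost linearly with the restricted condition number. We know of no published constant-factor hardness at coherence $O(1/k)$. Two questions therefore remain:

***When experts are nearly orthogonal, can any efficient router do better than Top-$k$?***

***How much is lost at the coherence barrier, and can extra experts recover it?***

We answer both with exact constants. The last column below allows extra experts, and the other two do not.

| $\mu\le c/k$ | Best energy ratio | Infimal loss factor | Experts needed to match the best $k$ |
|---|---|---|---|
| $0<c<\frac12$ | $\frac{1-c}{1+c}$ | $1+\frac{2c^2}{(1+c)(1-2c)}$ | $\frac{k}{1-2c}$ |
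| $\frac12\le c<1$ | $\frac{1-c}{2-c}$ | no constant | no constant multiple of $k$ |
| $c\ge1$ | $0$ | no constant | no constant multiple of $k$ |

Section 3 gives the algorithms. Section 4 gives the lower bounds, which are unconditional for sum-of-squares and rest on Hypothesis 2.1 for general algorithms.

The main difficulty is that a Gram matrix must be positive semidefinite. A hidden group of $k$ experts with inner products $-c/k$ must therefore behave like a clique that nearly attains a spectral bound, yet remains hard to find. We obtain such cliques from subspaces over finite fields, which are extremal for the uncertainty principle (cf. Donoho and Stark, 1989). Leone, Eisert and Oliviero (2026) also store a long witness in a subspace-like object, a stabilizer state, and obtain hardness with an inverse-polynomial gap. We need a gap between $1-\delta$ and $\delta$, which we establish by dependent random choice (Fox and Sudakov, 2011).

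## 2. Preliminaries

This section fixes the selection problem and the two settings for our lower bounds.

### 2.1 Sparse Subset Selection

An instance consists of a rational dictionary $\mathbf E=[e_1,\dots,e_E]$ with unit columns, a rational target $y$, and $k\le E$. Write $G=\mathbf E^\top\mathbf E$ and $\mu=\max_{i\ne j}|G_{ij}|$. The loss and captured energy of a set $S$ are
$$\mathcal L(S)=\min_{\operatorname{supp}x\subseteq S}\|y-\mathbf Ex\|^2,\qquad \mathcal C(S)=\|y\|^2-\mathcal L(S).$$
Their optimal values over $|S|=k$ are $\mathcal L^*$ and $\mathcal C^*$. For $|S|\le j$, Gershgorin's theorem gives
$$\frac{\|\mathbf E_S^\top y\|^2}{1+j\mu}\le\mathcal C(S)\le\frac{\|\mathbf E_S^\top y\|^2}{1-j\mu},\tag{1}$$
where the upper bound requires $j\mu<1$.

Fix rational constants $0<c<1$ and $b\ge1$. A *router* receives an instance with $\mu\le c/k$ and returns a set $T$ of at most $m=\lceil bk\rceil$ experts. It has *energy ratio* $\rho\le1$ if $\mathcal C(T)\ge\rho\,\mathcal C^*$ on every instance, and *loss factor* $\Lambda\ge1$ if $\mathcal L(T)\le\Lambda\mathcal L^*$ on every instance. With $\bar c=\min\{c,1-c\}$, define
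$$\rho(c,b)=\min\Big\{1,\frac{b(1-c)}{1+b\bar c}\Big\},\qquad \Lambda(c,b)=\max\Big\{1,\frac{1-c}{(1-2c)(1+bc)}\Big\}.$$
The second formula applies for $c<1/2$. For $c\ge1/2$, set $\Lambda(c,b)=\infty$.

### 2.2 Sum-of-Squares Relaxations

Use coefficient variables $x_i$ and selection variables $s_i$. For even $D$, a degree-$D$ *pseudo-expectation* $\tilde{\mathbb E}$ is a linear functional on real polynomials of degree at most $D$. It maps $1$ to $1$, is nonnegative on squares, and vanishes on multiples of
$$s_i^2-s_i,\qquad s_ix_i-x_i,\qquad \textstyle\sum_is_i-k.$$
The value $\mathcal C_D$ of the relaxation is the supremum of $\tilde{\mathbb E}[\|y\|^2-\|y-\mathbf Ex\|^2]$. It is nonincreasing in $D$ and is at least $\mathcal C^*$.

### 2.3 The Hardness Assumption

**Hypothesis 2.1 (Gap Clique).** No algorithm, given an $n$-vertex graph and $K\ge2$, distinguishes clique number at least $K$ from clique number at most $K/2$ in time $2^{O(K)}n^{O(K/\log K)}$.

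With $K=\lceil6\log_2n\rceil$, such an algorithm would detect planted cliques in time $n^{O(\log n/\log\log n)}$. Hence this worst-case hypothesis follows from the Strongish Planted Clique Hypothesis of Manurangsi, Rubinstein and Schramm (2021), which excludes time $n^{o(\log n)}$.

## 3. An Algorithmic Perspective

This section shows that $\rho(c,b)$ is attainable and that $\Lambda(c,b)$ can be approached. All routers here are deterministic and run in polynomial time.

### 3.1 Top-$k$ and Sampling

**Theorem 3.1 (Energy Guarantees).** *The set $T$ of the $k$ largest values $|e_i^\top y|$ satisfies $\mathcal C(T)\ge\frac{1-c}{1+c}\,\mathcal C_4$. There is also a router with*
$$\mathcal C(T)\ge\frac{b(1-c)}{1+b(1-c)}\,\mathcal C_4 .$$

With $\mathcal C^*$ in place of $\mathcal C_4$, the first bound follows from Das and Kempe (2011). The second uses Maurey's sampling argument (Pisier, 1981). For $b=1$ the two bounds cross at $c=1/2$.

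*Proof.* See Appendix A.

### 3.2 Extra Experts as a Substitute for Orthogonality

**Theorem 3.2 (Top-$m$ on a Lasso Residual).** *For $c\le1/2$, there is a router with energy ratio $\rho(c,b)$. In particular, for $c<1/2$ one can find at most $\lceil k/(1-2c)\rceil$ experts with $\mathcal L(T)\le\mathcal L^*$.*

For example, $2k$ experts give loss factor exactly $1$ whenever $\mu\le1/(4k)$.

*Proof.* See Appendix B.

### 3.3 Approximating the Reconstruction Loss

**Theorem 3.3 (Loss Guarantee).** *For $c<1/2$ and every fixed $\epsilon>0$, there is a router with loss factor $\Lambda(c,b)+\epsilon$.*

*Proof.* See Appendix C.

## 4. The Height of the Barrier: From Cliques to Lower Bounds

This section constructs instances on which the preceding guarantees cannot be improved.

### 4.1 The Hidden Clique

**Definition 4.1 (Layered Constraint System).** An $h$-layer system has $h$ layers of $K$ variables over an alphabet of size $n\ge2$. Each constraint involves one variable from each layer. The system is *$\gamma$-far* if every assignment violates at least $\gamma K$ constraints that pairwise share no variable.

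**Theorem 4.2 (A Flat Matrix with a Spectral Gap on Sparse Sets).** *Fix $h\ge2$, $B\ge1$ and $\gamma,\delta\in(0,1)$. Given an $h$-layer system with $K$ sufficiently large, one can compute in time $2^{O(K)}n^{O(K/\log K)}$ an integer $k\ge1/\delta$ and a rational symmetric matrix $W$ such that:*

1. *$\|W\|\le1$, and every entry lies in $[-\delta/k,1/k]$.*
2. *If the system is satisfiable, some $k\times k$ principal submatrix has all entries at least $(1-\delta)/k$.*
3. *If the system is $\gamma$-far, every principal submatrix of order at most $Bk$ has spectral norm at most $\delta$.*

*Proof.* See Appendix D.

### 4.2 Limits of Polynomial-Time Routing

Define the energy fractions
$$f_1=\frac{\bar c}{1-c},\qquad f_0=\frac{b\bar c}{1+b\bar c}.$$
If $f_0\ge f_1$, then $\rho(c,b)=\Lambda(c,b)=1$ and no lower bound is needed. Otherwise
$$\frac{f_0}{f_1}=\rho(c,b),\qquad\frac{1-f_0}{1-f_1}=\Lambda(c,b).\tag{2}$$

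**Theorem 4.3 (Hardness at Every Constant $k\mu$).** *Let $0<2\epsilon<f_1-f_0$. Under Hypothesis 2.1, no polynomial-time algorithm distinguishes the following instances of coherence at most $c/k$:*

- *Yes: $\mathcal C^*\ge(f_1-\epsilon)\|y\|^2$.*
- *No: $\mathcal C(T)\le(f_0+\epsilon)\|y\|^2$ for every $|T|\le m$.*

*Proof.* See Appendix E.

**Corollary 4.4 (Sharp Routing Limits).** *Under Hypothesis 2.1, the best polynomial-time energy ratio is $\rho(c,b)$, and the infimum of the polynomial-time loss factors is $\Lambda(c,b)$. At coherence $1/k$, no positive energy ratio is attainable for any constant $b$.*

*Proof.* Section 3 gives the algorithms. By (2), a router with a better constant would, for small $\epsilon$, exceed the No bound on every Yes instance. For the last claim, let $c\uparrow1$. ∎

Thus Top-$k$ has the optimal energy ratio for $b=1$ and $c\le1/2$. For $1/2<c<1$ it is strictly suboptimal. To see this, take two mutually orthogonal groups of $k$ experts, with inner products $-c/k$ inside the first and $+c/k$ inside the second. Give the target correlation $1$ with the first group and slightly more with the second. The ratio of Top-$k$ then tends to $\frac{1-c}{1+c}<\frac{1-c}{2-c}$.

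### 4.3 An Unconditional Lower Bound

**Theorem 4.5 (Sum-of-Squares Gap).** *For every $\epsilon>0$, there are arbitrarily large instances of coherence at most $c/k$ such that, for some $D=\Omega(\log\log E)$,*
$$\mathcal C_D\ge(f_1-\epsilon)\|y\|^2,\qquad \max_{|T|\le m}\mathcal C(T)\le(f_0+\epsilon)\|y\|^2 .$$

Together with Theorem 3.1, this determines the integrality gap at every fixed even degree $D\ge4$:
$$\inf_{\mu\le c/k}\frac{\mathcal C^*}{\mathcal C_D}=\frac{1-c}{1+\min\{c,1-c\}}.$$

*Proof.* See Appendix F.

## 5. Conclusion and Discussion

### 5.1 Conclusion

Near-orthogonality has an explicit price in energy, in loss, and in the number of active experts. For $c\le1/2$, the worst-case energy ratio of Top-$k$ already equals the integrality gap of every constant-degree sum-of-squares relaxation of degree at least four.

### 5.2 Discussion

The barrier is most visible on nearly sparse targets, those with $\mathcal L^*\le\eta\|y\|^2$. For fixed $c<1/2$, Theorem 3.3 captures a fraction $1-O(\eta)$ of the target's energy with $k$ experts. At $c=1/2$ we have $f_1=1$ and $f_0=1/3$. Under Hypothesis 2.1, no efficient router then guarantees a constant fraction above $1/3$, however small the constant $\eta>0$ is. This supports Su and Liu's view that expert geometry limits routing quality, and it extends the limitation beyond greedy rules.

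## Limitations and Future Work

Hypothesis 2.1 is a strong quantitative assumption. Our reduction saves only a logarithmic factor in the exponent, so it does not prove NP-hardness. Nor does it give hardness under the hypothesis that 3SAT has no $2^{n^{1-\epsilon}}$-time algorithm, which Brunner et al. (2026) adopt in place of the Exponential Time Hypothesis. Whether either assumption suffices is open. Section 3 and Theorems 4.2 and 4.5 use no hypothesis.

The results concern the worst case of the SSS surrogate with growing $k$. Our routers see the target and all expert outputs, so they are benchmarks rather than practical gating networks.

## References

- S. Arora, D. Karger, M. Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. STOC, 1995.
- A. Belloni, V. Chernozhukov. Least squares after model selection in high-dimensional sparse models. *Bernoulli*, 2013.
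- J. Brunner, E. D. Demaine, et al. (MIT Hardness Group). ETH is dead, long live SH. arXiv:2611.02650, 2026.
- A. Çivril. Sparse approximation is provably hard under coherent dictionaries. arXiv:1702.02885, 2017.
- A. Das, D. Kempe. Submodular meets spectral. arXiv:1102.3975, 2011.
- D. Donoho, P. Stark. Uncertainty principles and signal recovery. *SIAM J. Appl. Math.*, 1989.
- J. Fox, B. Sudakov. Dependent random choice. *Random Structures & Algorithms*, 2011.
- J.-J. Fuchs. On sparse representations in arbitrary redundant bases. *IEEE Trans. Inf. Theory*, 2004.
- O. Goldreich, S. Goldwasser, D. Ron. Property testing and its connection to learning and approximation. *J. ACM*, 1998.
- D. Grigoriev. Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity. *Theoret. Comput. Sci.*, 2001.
- M. Kozlov, S. Tarasov, L. Khachiyan. Polynomial solvability of convex quadratic programming. *Soviet Math. Dokl.*, 1979.
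- L. Leone, J. Eisert, S. Oliviero. The unbearable hardness of deciding about magic. arXiv:2602.22330, 2026.
- H. Lin, V. Mirrokni, D. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.
- E. Livshitz. On the optimality of Orthogonal Greedy Algorithm for M-coherent dictionaries. arXiv:1003.5349, 2010.
- P. Manurangsi, A. Rubinstein, T. Schramm. The Strongish Planted Clique Hypothesis and its consequences. ITCS, 2021.
- G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'analyse fonctionnelle*, 1981.
- G. Schoenebeck. Linear level Lasserre lower bounds for certain k-CSPs. FOCS, 2008.
- Y. Su, Y. Liu. Towards a unified theory of MoE: variational inference, entropy, and orthogonality. arXiv:2601.03577, 2026.
- J. Tropp. Greed is good: algorithmic results for sparse approximation. *IEEE Trans. Inf. Theory*, 2004.

## Appendix A. Proof of Theorem 3.1

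Auxiliary symbols are local to each appendix. Our routers return all experts if $m\ge E$. They use the fact that rational convex quadratic programs can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan, 1979).

Fix a degree-4 pseudo-expectation. Put $g=\mathbf E^\top y$, $\bar x=\tilde{\mathbb E}x$ and $V=\tilde{\mathbb E}\|\mathbf Ex\|^2$. Its value is $v=2g^\top\bar x-V$.

The squares $(x_is_j\pm x_js_i)^2$ give $2|\tilde{\mathbb E}x_ix_j|\le\tilde{\mathbb E}(x_i^2s_j+x_j^2s_i)$. Summing over $i\ne j$ and using $\sum_js_j=k$ yields
$$V\ge(1-c)\,\tilde{\mathbb E}\|x\|^2.$$

**Top-$k$.** The squares $(g_is_i-(1-c)x_i)^2$ give
$$v\le\sum_i\tilde{\mathbb E}\big[2g_ix_i-(1-c)x_i^2\big]\le\frac{\sum_ig_i^2\,\tilde{\mathbb E}s_i}{1-c}\le\frac{\|g_T\|^2}{1-c}.$$
The last step holds because the numbers $\tilde{\mathbb E}s_i$ lie in $[0,1]$ and sum to $k$. By (1), $\mathcal C(T)\ge\|g_T\|^2/(1+c)$.

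**Sampling.** Let $z$ minimize $F(z)=\|y-\mathbf Ez\|^2+\|z\|_1^2/m$. If $z=0$, return the empty set. Otherwise draw $m$ independent vectors, each equal to $\|z\|_1\operatorname{sign}(z_i)e_i$ with probability $|z_i|/\|z\|_1$.

Their average has mean $\mathbf Ez$ and total variance at most $\|z\|_1^2/m$. Its expected squared distance from $y$ is therefore at most $F(z)$. The conditional expectations are explicit quadratics, so fixing the draws one at a time gives a set with $\mathcal L(T)\le F(z)$.

By Cauchy–Schwarz, $\|\mathbf E\bar x\|^2\le V$ and $\bar x_i^2\le\tilde{\mathbb E}s_i\cdot\tilde{\mathbb E}x_i^2$. Hence $\|\bar x\|_1^2\le kV/(1-c)$. With $t=b(1-c)/(1+b(1-c))$,
$$\mathcal C(T)\ge\|y\|^2-F(t\bar x)\ge2t\,g^\top\bar x-t^2V\Big(1+\frac1{b(1-c)}\Big)=tv.\qquad∎$$

## Appendix B. Proof of Theorem 3.2

The router is a variant of the refitted Lasso (Belloni and Chernozhukov, 2013). For $\lambda>0$, let $z$ minimize $\|y-\mathbf Ez\|^2+2\lambda\|z\|_1$. Put $r=y-\mathbf Ez$ and $g=\mathbf E^\top r$. Optimality gives
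$$\|g\|_\infty\le\lambda,\qquad g_i=\lambda\operatorname{sign}z_i\ \text{ if }z_i\ne0,\qquad\|r\|^2+2\lambda\|z\|_1\le\|y\|^2.$$

**Lemma B.1.** *If $c\le1/2$ and $|S|\le k$, then*
$$\mathcal L(S)\ge\|r\|^2-\frac{\lambda^2k}{1-c}+2\lambda\,\frac{1-2c}{1-c}\,\|z_{S^c}\|_1 .$$

*Proof.* Let $x$ be supported on $S$, and put $h=x-z$ and $\sigma=\operatorname{sign}x_S$. We use the certificate $w=\mathbf E_SG_{SS}^{-1}\sigma$ of Fuchs (2004). The Neumann series gives $\|G_{SS}^{-1}\sigma\|_\infty\le1/(1-c)$. Hence
$$\mathbf E_S^\top w=\sigma,\qquad\|w\|^2\le\frac k{1-c},\qquad|e_j^\top w|\le\frac c{1-c}\quad(j\notin S).$$
It follows that
$$g^\top h\le\lambda(\|x\|_1-\|z\|_1)\le\lambda w^\top\mathbf Eh-\lambda\,\frac{1-2c}{1-c}\|z_{S^c}\|_1.$$
Substitute this into $\|y-\mathbf Ex\|^2=\|r\|^2-2g^\top h+\|\mathbf Eh\|^2$, and use $\|\mathbf Eh\|^2-2\lambda w^\top\mathbf Eh\ge-\lambda^2\|w\|^2$. ∎

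Scale so that $\|y\|\le1$. Let $T$ index the $m$ largest $|g_i|$, and let $\tau(\lambda)$ be the smallest of these values. Call $\lambda$ *light* if $\tau(\lambda)<\lambda$.

For light $\lambda$ we have $\operatorname{supp}z\subseteq T$. Put $\Delta=\|y\|^2-\|r\|^2\ge0$. Applying (1) to the target $r$, and then Lemma B.1, gives
$$\mathcal C(T)\ge\Delta+\frac{\tau^2bk}{1+bc},\qquad\mathcal C^*\le\Delta+\frac{\lambda^2k}{1-c}.$$
Therefore
$$\mathcal C(T)\ge\rho(c,b)\,\mathcal C^*-2k(\lambda^2-\tau^2).\tag{3}$$

Given $\eta\in(0,1)$, we now find a light $\lambda\le2$ with $\lambda-\tau(\lambda)\le\eta$. If $\eta$ is light, take it. Otherwise, since $2$ is light, bisection finds $\eta\le\lambda'<\lambda\le2$ with $\lambda$ light, $\lambda'$ not light, and $\lambda-\lambda'\le\eta^3/2$. The optimality conditions give
$$\|r-r'\|^2=(g-g')^\top(z'-z)\le(\lambda-\lambda')(\|z'\|_1-\|z\|_1)\le\frac{\lambda-\lambda'}{2\lambda'}\le\frac{\eta^2}4.$$
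Thus $\tau(\lambda)\ge\lambda'-\eta/2\ge\lambda-\eta$.

The error in (3) is now at most $8k\eta$. By Cramer's rule, $\mathcal C(T)-\rho(c,b)\mathcal C^*$ is a rational number of polynomial bit length, uniformly in $T$. Taking $\eta=2^{-\mathrm{poly}}$ forces it to be nonnegative. ∎

## Appendix C. Proof of Theorem 3.3

By Theorem 3.2, we may assume $b<1/(1-2c)$. We choose large integer constants $C>1/(1-2c)$ and $M$, and then a small constant $\eta$. Implied constants depend only on $c$.

If $k<1/\eta$, use exhaustive search. If $\mathcal L^*=0$, orthogonal matching pursuit succeeds because $(2k-1)\mu<1$ (Tropp, 2004). Otherwise, by trying polynomially many scalings of $y$ by powers of two, we may assume $k\le\mathcal L^*\le4k$. The router generates polynomially many candidates and returns the best.

For a vector $x$, define its *field* $\phi=\mathbf E^\top y-(G-I)x$. Expanding squares shows that, for every $x'$,
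$$\|y-\mathbf Ex'\|^2-\|y-\mathbf Ex\|^2\le\|x'-\phi\|^2-\|x-\phi\|^2+\mu\|x'-x\|_1^2.\tag{4}$$

**Step 1: removing large coefficients.** Let $x$ be optimal, supported on $S$ with $|S|=k$. Take $z,g$ from Appendix B with $\lambda=1$, and put $h=x-z$.

Lemma B.1 gives $\|z_{S^c}\|_1=O(k)$. The normal equations give $(Gh)_S=g_S$, so $\|h_S\|_1\le k+c\|h\|_1$. Hence $\|h\|_1=O(k)$. Since $\phi=z+g-(G-I)h$, we obtain
$$\|\phi-z\|_\infty\le C_0=O(1).$$
Moreover, $\phi=x$ on $S$, and $\phi=\mathbf E^\top(y-\mathbf Ex)$ off $S$.

Take $M\ge4C_0$. Let $T_0$ consist of those of the $k$ largest coordinates of $|z|$ that exceed $M/2$. Pair each $j\in T_0\setminus S$ with a distinct $i\in S\setminus T_0$. Then
$$|\phi_j|\ge M/4,\qquad|\phi_i|\le|\phi_j|+2C_0.$$
By (1), $\sum_j\phi_j^2\le(1+c)\mathcal L^*\le6k$, so $\sum_j|\phi_j|\le24k/M$.

Replace each $i$ by its partner $j$, with coefficient $\phi_j$. By (4), the loss increases by at most
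$$\sum(\phi_i^2-\phi_j^2)+\mu\Big(4\sum|\phi_j|\Big)^2=O(k/M).$$

Now subtract $\mathbf Ez_{T_0}$ from $y$ and $z_{T_0}$ from $x$. This preserves the residual, and it preserves $\mathcal L(T)$ for all $T\supseteq T_0$. The new coefficients have magnitude at most $C_0$ on $T_0$. Other nonzero coefficients exist only if $|T_0|<k$, and then have magnitude at most $M/2+C_0$. So, with $T=T_0$, we have the invariant
$$T_0\subseteq T\subseteq S,\qquad|S|=k,\qquad\operatorname{supp}x\subseteq S,\qquad\|x\|_\infty\le M.\tag{5}$$
The router knows $T$, while $S$ and $x$ appear only in the analysis.

**Step 2: committing batches.** This step adapts exhaustive sampling (Arora, Karger and Karpinski, 1995; Goldreich, Goldwasser and Ron, 1998).

The *gain* of $i\notin T$ is $\mathcal L(T)-\mathcal L(T\cup\{i\})$. Let $Q$ contain the $Ck$ indices of largest gain, or all indices outside $T$ if there are fewer. Record the candidate $T^+$ obtained by adding to $T$ the $m-|T|$ indices of largest gain.

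Put $p=\lceil\eta k\rceil$ and $\ell=\lceil(CM/\eta^2)^2\rceil$. If $|T|+p\le k$, branch over all vectors $\hat x$ that equal $Mk/\ell$ times a sum of at most $\ell$ signed coordinate vectors. For each one, compute its field $\hat\phi$, let $P\subseteq Q$ index the $p$ largest $|\hat\phi_i|$ in $Q$, and recurse on $T\cup P$. The search tree has depth at most $1/\eta$ and degree at most $(2E+1)^\ell$.

Suppose (5) holds and $|S\cap Q|\ge p$. Since $\|x\|_1\le Mk$, the vector $x$ is the mean of a random vector that is zero or $Mk$ times a signed coordinate vector. Averaging $\ell$ copies estimates each $\phi_i$ with expected absolute error at most $M/\sqrt\ell$. Some branch therefore has
$$\sum_{i\in Q}|\hat\phi_i-\phi_i|\le\eta^2k.$$

On this branch, pair each $j\in P\setminus S$ with a distinct $i\in(S\cap Q)\setminus P$, so that $|\hat\phi_j|\ge|\hat\phi_i|$. Replace $i$ by $j$, with a coefficient of magnitude $|x_i|$ and the sign of $\phi_j$. This preserves $\|x\|$ and establishes (5) for $T\cup P$. By (4), the loss increases by at most
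$$2M\eta^2k+\mu(2pM)^2=O(M^2\eta^2k).$$

After at most $1/\eta$ such steps, we reach a node with $|S\cap Q|<p$. Put $S^-=S\setminus Q$. Deleting the coordinates in $Q$ moves $\mathbf Ex$ by at most $2M\sqrt{\eta k}$, so
$$\sqrt{\mathcal L(S^-)}\le\sqrt{\mathcal L^*+O(k/M)+O(M^2\eta k)}+2M\sqrt{\eta k}.$$
For large $M$ and then small $\eta$, this bounds $\mathcal L(S^-)/\mathcal L^*$ by a constant arbitrarily close to $1$.

**Step 3: the candidate at this node.** Put $k'=k-|T|$. If $k'=0$ or $|Q|<Ck$, then $S^-=T$ and $\mathcal L(T^+)\le\mathcal L(S^-)$.

Otherwise, project the target and the remaining experts orthogonally to the span of the experts in $T$, and renormalize the experts. Projecting out one expert changes a coherence bound $\mu$ into $(\mu+\mu^2)/(1-\mu^2)=1/(\mu^{-1}-1)$. The new coherence is thus at most $1/(k/c-|T|)\le c/k'$. The gains are the squared correlations in this projected instance.

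Let $\tau$ be the least gain in $Q$, and put $R=\mathcal L(T)$ and $\psi(t)=t/(1+ct)$. We have $|Q|\ge Ck'$ and $bk'\le m-|T|\le|Q|$. Three applications of (1) give
$$R\ge\tau k'\psi(C),\qquad\mathcal L(T^+)\le R-\tau k'\psi(b),\qquad\mathcal L(S^-)\ge R-\frac{\tau k'}{1-c}.$$
Because $\psi(b)<1/(1-c)<\psi(C)$, the ratio of the last two bounds is nonincreasing in $R$. Hence
$$\mathcal L(T^+)\le\frac{\psi(C)-\psi(b)}{\psi(C)-1/(1-c)}\,\mathcal L(S^-).$$
As $C\to\infty$, this factor tends to $\Lambda(c,b)$. ∎

## Appendix D. Proof of Theorem 4.2

### D.1 Construction

Put $\varepsilon=\delta^2/(4B)$ and $\eta=\gamma/(8h)$. Fix a prime $q\ge1+4B/\varepsilon$ and let $\mathbb F=\mathbb F_q$. Set
$$r=\Big\lfloor\frac{\log_qK}{4h}\Big\rfloor,\qquad\ell=\lceil\log_qn\rceil.$$
Represent alphabet symbols through a surjection from $\mathbb F^\ell$. Split each layer into blocks of $r$ variables, padding with unused variables. There are $N=h\lceil K/r\rceil$ blocks, and $Nr\le2hK$.

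Let $X=(\mathbb F^r\times\mathbb F^\ell)^N$, and write the blocks of $\alpha\in X$ as $\alpha_j=(u_j,v_j)$.

- The $i$th variable of block $j$ is *visible* in $\alpha$ if $u_j$ is the $i$th coordinate vector. Its displayed value is then $v_j$.
- The vector $\alpha$ is *typical* if at most $(1+\eta)Nq^{-r}$ blocks have $u_j=0$.
- It is *accepted* if it is typical and the displayed values satisfy every constraint whose variables are all visible.

Let $k$ be the number of typical elements of $X$. Chebyshev's inequality gives $k/|X|\ge1-q^r/(\eta^2N)$. For large $K$, therefore, $k\ge(1-\delta)|X|$ and $k\ge1/\delta$.

Define $\kappa(0)=1$ and $\kappa(t)=-1/(q-1)$ for $t\ne0$. On the index set $X\times X$, put
$$\widetilde W\big((\alpha,\beta),(\alpha',\beta')\big)=\frac1{|X|}\prod_{j=1}^N\kappa(\alpha_j\cdot\beta'_j)\,\kappa(\alpha'_j\cdot\beta_j).$$
Let $W$ be the principal submatrix on the pairs whose first component is accepted. Since $|X|=2^{O(K)}n^{O(K/\log K)}$, the running time is as claimed.

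### D.2 Norm, Entries, and Completeness

Let $\zeta=e^{2\pi\mathrm i/q}$. Then $\kappa(t)$ is the average of $\zeta^{\lambda t}$ over $\lambda\ne0$. So $\widetilde W$ is an average of the matrices
$$|X|^{-1}\zeta^{\sum_j(\lambda_j\alpha_j\cdot\beta_j'+\lambda'_j\alpha'_j\cdot\beta_j)},\qquad\lambda_j,\lambda_j'\ne0.$$
Each is a normalized character table of $X\times X$ and hence unitary. Therefore $\|W\|\le\|\widetilde W\|\le1$.

Call two indices, possibly equal, *adjacent* if all $2N$ inner products vanish. Adjacent pairs have entry $1/|X|$. All other entries have absolute value at most $1/((q-1)|X|)$. This proves property 1.

An assignment $z$ gives matrices $Z_j\in\mathbb F^{\ell\times r}$ whose columns are the values in block $j$. Put
$$V_z=\prod_j\{(u,Z_ju):u\in\mathbb F^r\},\qquad L_z=\{\alpha\in V_z:\alpha\text{ typical}\}\times V_z^\perp.$$
Typicality depends only on the $u_j$, and $|V_z||V_z^\perp|=|X|$, so $|L_z|=k$. All pairs in $L_z$ are adjacent. Elements of $V_z$ display the values of $z$, so every typical one is accepted when $z$ satisfies the system. This proves property 2.

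### D.3 Soundness

Assume that the system is $\gamma$-far. Let $P=\prod_jP_j\subseteq X$ be a product of linear subspaces, and let $U_j$ be the projection of $P_j$ to $\mathbb F^r$. Say that $P$ *covers* $\alpha$ if $u_j\in U_j$ for all but at most $\eta N$ blocks.

**Lemma D.1.** *For large $K$, if $P$ covers $\alpha$, then a uniform element of $\alpha+P$ is accepted with probability at most $e^{-\sqrt K}$.*

*Proof.* The blocks of this random element are independent. Call block $j$ *full* if $U_j=\mathbb F^r$, and *thin* if $u_j\in U_j\ne\mathbb F^r$.

Suppose at least $\eta N$ blocks are thin. The $u$-part vanishes with probability $q^{-r}$ in a full block and at least $q^{1-r}$ in a thin block. The expected number of vanishing $u$-parts is thus at least
$$q^{-r}\big((1-\eta)N+(q-1)\eta N\big)\ge(1+3\eta)Nq^{-r}.$$
By Hoeffding's inequality, the element is typical with probability at most $\exp(-8\eta^2Nq^{-2r})$.

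Otherwise at most $2\eta N$ blocks are not full, and they contain at most $\gamma K/2$ variables. For each full block, choose a linear map $T_j$ with $(u,T_ju)\in P_j$ for all $u$. A uniform element of $\alpha_j+P_j$ has the form $(u,T_ju+d_j)$, where $u$ is uniform and $d_j$ is independent of $u$.

Condition on all the $d_j$. Each variable in a full block now has a fixed value that it displays whenever it is visible. Extend these values to an assignment. It violates at least $\gamma K/2$ variable-disjoint constraints lying in full blocks.

Each block meets at most $r$ of these constraints, so we can choose at least $\gamma K/(2hr)$ of them with pairwise disjoint blocks. Each becomes fully visible independently with probability $q^{-hr}$. The acceptance probability is therefore at most $\exp(-\gamma Kq^{-hr}/(2hr))$.

Since $q^{hr}\le K^{1/4}$ and $r=O(\log K)$, both bounds are at most $e^{-\sqrt K}$ for large $K$. ∎

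Suppose now that $|S|\le Bk$ and $\|W_{SS}\|>\delta$. Let $e(S)$ count the ordered adjacent pairs in $S$. The Frobenius norm gives
$$\delta^2<\frac{e(S)}{|X|^2}+\frac{B^2}{(q-1)^2},$$
so $e(S)\ge\delta^2|X|^2/2$. Indices with fewer than $\varepsilon|X|$ neighbors in $S$ account for at most $\delta^2|X|^2/4$ pairs. Hence the set $S'$ of the remaining indices has $|S'|\ge\varepsilon|X|$.

**Choosing a product subspace.** Put $t=\lceil4r/\eta\rceil$. Choose $w^*\in S'$ uniformly, and then independent uniform neighbors $w^0,\dots,w^t\in S$ of $w^*$. Write $\tau=(w^1,\dots,w^t)$ and
$$P(\tau)=\prod_j\operatorname{span}(\alpha^1_j,\dots,\alpha^t_j).$$

Among $t+1$ vectors in $\mathbb F^r$, at most $r$ lie outside the span of the others. By exchangeability, $\Pr[u^0_j\notin U_j]\le r/(t+1)$. By Markov's inequality, $P(\tau)$ fails to cover $\alpha^0$ with probability at most $1/4$.

Call a possible outcome $(w^*,\tau)$ *good* if $P(\tau)$ covers the first components of at least half of the neighbors of $w^*$ in $S$. A second use of Markov's inequality shows that good outcomes have total probability at least $1/2$.

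Each outcome has probability at most $(\varepsilon|X|)^{-t-1}$, and there are at most $(B|X|)^t$ tuples. So we can fix $\tau$ such that $S_1=\{w^*:(w^*,\tau)\text{ is good}\}$ satisfies
$$|S_1|\ge\tfrac\varepsilon2(\varepsilon/B)^t|X|=K^{-O(1)}|X|.\tag{6}$$

Let $P=P(\tau)$, and let $S_0\subseteq S$ consist of the indices whose first component is covered by $P$. Every element of $S_1$ has at least $\varepsilon|X|/2$ neighbors in $S_0$. Hence
$$\mathbf 1_{S_0}^\top\widetilde W\mathbf 1_{S_1}\ge\Big(\frac\varepsilon2-\frac B{q-1}\Big)|S_1|\ge\frac\varepsilon4|S_1|.\tag{7}$$

**Averaging over the subspace.** Every $(\alpha^*,\beta^*)\in S_1$ is adjacent to all of $\tau$, so $\beta_j^*\perp P_j$ for each $j$. The function $\widetilde W\mathbf 1_{S_1}$ is therefore invariant under $(\alpha,\beta)\mapsto(\alpha+p,\beta)$ for $p\in P$.

Let $\Pi$ be the orthogonal projection that averages over these translations. By Lemma D.1,
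$$\|\Pi\mathbf 1_{S_0}\|^2=\sum_{w\in S_0}(\Pi\mathbf 1_{S_0})(w)\le B|X|e^{-\sqrt K}.$$
Since $\|\widetilde W\|\le1$, the left side of (7) is at most $\|\Pi\mathbf 1_{S_0}\|\,|S_1|^{1/2}$. Thus
$$|S_1|\le16B\varepsilon^{-2}e^{-\sqrt K}|X|.$$
This contradicts (6) for large $K$ and proves property 3. ∎

## Appendix E. Proof of Theorem 4.3

**From graphs to constraints.** Take two layers of vertex-valued variables $z_i,z'_i$ for $i\le K$. Require that $z_i=z_i'$, and that $z_i$ and $z_j'$ be joined by an edge for $i\ne j$. A $K$-clique satisfies this system.

Suppose some assignment has a maximal disjoint family of fewer than $K/4$ violated constraints. Deleting the indices that occur in this family leaves a clique of size greater than $K/2$. So the system is $1/4$-far whenever the clique number is at most $K/2$.

Bounded $K$ is handled by exhaustive search. Otherwise apply Theorem 4.2 with $B=b+1$ and a small $\delta$ whose square root is rational. If $W$ has order less than $k$, answer No.

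**From $W$ to a dictionary.** Put
$$a=(1-\sqrt\delta)c,\qquad\bar a=(1-\sqrt\delta)\bar c,\qquad\theta=a+\bar a\le1-\sqrt\delta,$$
and define
$$H=I-\theta W+\operatorname{diag}(\theta W_{ii}-\bar a/k).$$
The diagonal correction has norm at most $2\delta$, so $H\succeq0$ for small $\delta$. Choose $\mathbf E$ and $y$ so that, for all $x$,
$$\|y-\mathbf Ex\|^2=\frac{\bar a}k\Big(1-\sum_ix_i\Big)^2+x^\top Hx.\tag{8}$$

This prescribes a rational positive semidefinite Gram matrix for the target and the experts. It has a rational realization computable in polynomial time: take an $LDL^\top$ factorization and write each pivot as a sum of rational squares by binary expansion, as in Lin, Mirrokni and Woodruff (2026, Lemma 3.2).

We have $G_{ii}=1$. For $i\ne j$,
$$G_{ij}=\frac{\bar a}k-\theta W_{ij}\in\Big[-\frac ak,\frac{\bar a+\delta}k\Big].$$
Hence $\mu\le c/k$ for small $\delta$. Below we use $\|y\|^2=\bar a/k$ and $\min_\sigma[(1-\sigma)^2+A\sigma^2]=1-1/(1+A)$.

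**Yes case.** Put $x_i=\sigma/k$ on the set from property 2, and zero elsewhere. Then $x^\top Hx\le(1-\theta+3\delta)\sigma^2/k$. Optimizing $\sigma$ in (8) gives
$$\frac{\mathcal C^*}{\|y\|^2}\ge\frac{\bar a}{1-a+3\delta}.\tag{9}$$

**No case.** Let $x$ have at most $m\le(b+\delta)k$ nonzero entries, with sum $\sigma$. By property 3,
$$x^\top Hx\ge(1-3\delta)\|x\|^2\ge\frac{(1-3\delta)\sigma^2}{(b+\delta)k}.$$
Therefore every $|T|\le m$ satisfies
$$\frac{\mathcal C(T)}{\|y\|^2}\le\frac{(b+\delta)\bar a}{1-3\delta+(b+\delta)\bar a}.\tag{10}$$

As $\delta\to0$, the bounds (9) and (10) tend to $f_1$ and $f_0$. A polynomial-time distinguisher would thus contradict Hypothesis 2.1. ∎

## Appendix F. Proof of Theorem 4.5

We adapt the pseudo-expectation of Grigoriev (2001) and Schoenebeck (2008). Their notion of width counts variables, whereas one of our selection variables can depend on every block. We replace width by a count of characters.

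### F.1 A Random System

Use Appendix D with $h=3$, $\gamma=1/10$, $B=b+1$ and alphabet $\mathbb F^r$. Then $\ell=r$ and $|X|=2^{\Theta(K)}$. Apart from padding, each layer has $M=Kr$ scalar coordinates.

Put $C=\lceil4\log_2(2q)\rceil$ and draw $CM$ independent equations $a_i\cdot z=t_i$. Each $a_i$ is the sum of one uniform coordinate vector from each layer, and each $t_i\in\mathbb F$ is uniform.

If this system is not $\gamma$-far, some assignment satisfies every equation that avoids some set of at most $3\gamma K$ variables. For a fixed assignment and set, an equation is satisfied or meets the set with probability at most $1/q+3\gamma\le1/2$. The union bound is $(2q)^{3M}2^{-CM}=o(1)$. So the system is $\gamma$-far with high probability.

For $w\in X\times X$, the condition $w\in V_z\times V_z^\perp$ consists of $N(r+\ell)$ affine equations in $z$. Let $Y_w$ be the span of their linear parts, so $|Y_w|\le|X|$. Define
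$$\Xi_D=\bigcup_{w_1,\dots,w_D}(Y_{w_1}+\dots+Y_{w_D}).$$
This set does not depend on the random equations, and $|\Xi_D|\le|X|^{3D}=2^{O(DK)}$.

**Lemma F.1.** *There are a constant $\nu>0$ and an even $D=\Omega(r)$ such that the following holds with high probability. For every nonzero $\lambda\in\mathbb F^{CM}$ of Hamming weight $j\le2\nu M$, the sum $\sum_i\lambda_ia_i$ is nonzero, and it lies outside $\Xi_D$ if $j>\nu M$.*

*Proof.* Fix $\lambda$ and a vector $\xi$, and consider the $j$ positions drawn in one layer. If the sum equals $\xi$, then $\xi$ has at most $j$ nonzero positions in this layer, and every drawn position outside its support is drawn at least twice. So at least $j/2$ draws land in that support or repeat an earlier draw.

This has probability at most $2^j(2j/M)^{j/2}$. Over the three layers, the probability is at most $(8j/M)^{3j/2}$. There are at most $(eCqM/j)^j$ vectors $\lambda$ of weight $j$. Hence one of them sums to $\xi$ with probability at most
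$$\big(C'\sqrt{j/M}\big)^j,\qquad C'=8^{3/2}eCq.$$

Choose $\nu$ with $C'\sqrt{2\nu}\le1/2$. For $\xi=0$, the sum over $j$ tends to zero by dominated convergence. Choose $D=\Omega(r)$ with $|\Xi_D|\le2^{\nu M/2}$. The sum over $\xi\in\Xi_D$ and $j>\nu M$ is then at most $2\cdot2^{-\nu M/2}$. ∎

Fix a $\gamma$-far system satisfying the lemma, and build the dictionary (8). It satisfies the No bound (10).

### F.2 The Pseudo-Expectation

Call $\xi$ *derivable* if $\xi=\sum_i\lambda_ia_i$ for some $\lambda$ of weight at most $\nu M$. By Lemma F.1 this $\lambda$ is unique. Its *value* is $\operatorname{val}(\xi)=\sum_i\lambda_it_i$. The lemma also gives the following closure property:

(∗) If $\xi,\xi'$ are derivable and $\xi+\xi'\in\Xi_D$, then $\xi+\xi'$ is derivable and the values add.

For $\xi\in\Xi_D$ and $\chi_\xi(z)=\zeta^{\xi\cdot z}$, define
$$\tilde{\mathbb E}\chi_\xi=\begin{cases}\zeta^{\operatorname{val}(\xi)},&\xi\text{ derivable},\\0,&\text{otherwise}.\end{cases}$$
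For each $w$ with typical first component, interpret $s_w$ as the function $z\mapsto\mathbf 1[w\in L_z]$. A polynomial of degree at most $D$ in these functions has Fourier support in $\Xi_D$, so $\tilde{\mathbb E}$ applies to it. The functional is real on real functions and maps $1$ to $1$.

**Positivity.** On $\Xi_{D/2}$, declare $\xi\sim\xi'$ when $\xi-\xi'$ is derivable. By (∗), this is an equivalence relation. The matrix $(\tilde{\mathbb E}\chi_{\xi-\xi'})$ vanishes between different classes. On the class of $\xi_0$ its entries are
$$\zeta^{\operatorname{val}(\xi-\xi_0)}\,\overline{\zeta^{\operatorname{val}(\xi'-\xi_0)}}.$$
It is therefore positive semidefinite, so $\tilde{\mathbb E}$ is nonnegative on squares.

**Constraints.** For every $z$ we have $s_w^2=s_w$ and $\sum_ws_w=k$, and $s_ws_{w'}=0$ for nonadjacent $w,w'$.

Suppose the first component of $w$ is typical but not accepted. Then some equation $i$ is fully visible with displayed sum $t'\ne t_i$. Thus $a_i\in Y_w$ and $s_w\chi_{a_i}=\zeta^{t'}s_w$.

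Let $f$ be a monomial of degree at most $D$ containing $s_w$. Its Fourier support lies in a subspace $Y\subseteq\Xi_D$ containing $a_i$. By (∗), applied with $\pm a_i$, we have $\tilde{\mathbb E}\chi_{\xi+a_i}=\zeta^{t_i}\tilde{\mathbb E}\chi_\xi$ for all $\xi\in Y$. Hence
$$\zeta^{t'}\tilde{\mathbb E}f=\tilde{\mathbb E}[\chi_{a_i}f]=\zeta^{t_i}\tilde{\mathbb E}f,$$
and so $\tilde{\mathbb E}f=0$. We may therefore discard all such $w$. The identities above remain valid under $\tilde{\mathbb E}$ on the index set of $W$.

**Value.** Substitute $x_w=\sigma s_w/k$, which satisfies $s_wx_w=x_w$. Under $\tilde{\mathbb E}$ we have $\sum_wx_w=\sigma$ and
$$\tilde{\mathbb E}\,s^\top Ws=\frac{k^2}{|X|}\ge(1-\delta)k.$$
Since the numbers $\tilde{\mathbb E}s_w^2$ are nonnegative and sum to $k$, it follows that $\tilde{\mathbb E}\,x^\top Hx\le(1-\theta+3\delta)\sigma^2/k$. Thus (9) holds with $\mathcal C_D$ in place of $\mathcal C^*$.

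Finally, $k\le E\le|X|^2$ gives $\log E=\Theta(K)$, so $D=\Omega(\log K)=\Omega(\log\log E)$. Taking $\delta$ small in terms of $\epsilon$ completes the proof. ∎
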